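\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\bA{\mathbf{A}}
\def\cV{\mathcal{V}}
\def\cU{\mathcal{U}}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\Box$\par\bigskip}

\begin{document}
\title{Smooth dual solutions in the linear programming approach to optimal control problems with functional constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We study the optimal control of an ordinary differential equation over a finite horizon, with finitely many constraints on the expected costs and no pathwise state constraints. The action space is compact and the primitives are bounded in $C^2$. Neither convexity nor controllability is assumed. Under the Slater condition, we determine exactly when the dual of the occupation measure linear program has a $C^1$ solution, and when it has a $C^{1,1}$ solution. Both criteria are stated in terms of the costates of the maximum principle. Without constraints, a $C^{1,1}$ solution exists for almost every initial state, whereas a $C^2$ solution may exist for none. With constraints, solvability can fail on an open set of initial states and constraint constants. It is restored almost everywhere, in $C^1$, by adjoining the remaining costs to the state, and everywhere, in $C^{1,1}$ and for $C^3$ primitives, by adjoining the costates. For polynomial problems on boxes, a $C^{1,1}$ solution gives the rate $O(k^{-2})$ for the Schm\"udgen-type moment--SOS hierarchy of degree $k$.

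\section{Introduction}

The maximum principle and the linear programming approach describe optimal control in different ways. The former attaches a costate to each optimal trajectory, and is only a necessary condition. The latter replaces trajectories by occupation measures, see e.g., \cite{GQ,LHPT,Vinter}. Its dual program searches among the smooth subsolutions of the Hamilton--Jacobi--Bellman equation, and a dual solution is a verification function in the sense of Krotov \cite{Krotov}: it proves global optimality by pointwise inequalities. Piunovskiy and Zhang \cite{PZ} justified the linear programming approach for impulse control problems with functional constraints and randomized strategies. In their conclusion, they proposed to develop it for constrained non-impulsive problems, and to clarify how it is related to the maximum principle.

This relation depends on whether the dual program is solvable, because the gradient of a smooth dual solution along an optimal trajectory is the costate. There is no duality gap under mild conditions \cite{Vinter}, but the dual supremum is in general not attained, see the discussions in \cite{CHK,HP}. The natural candidate, the value function, is usually not differentiable. One therefore works with maximizing sequences \cite{Vinter}, or with Lipschitz verification functions and generalized gradients \cite{CV}. The generalized derivatives of the value function along optimal trajectories were described in \cite{CF,CFS}. Exact subsolutions of class $C^1$ and $C^{1,1}$ were constructed by Fathi and Siconolfi \cite{FS} and by Bernard \cite{Bernard} for Tonelli Hamiltonians, which are smooth, strictly convex and superlinear. We are not aware of comparable results for general control systems, where optimal controls may be bang-bang, singular or chattering.

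This paper settles the solvability question for finite horizon problems with bounded $C^2$ primitives and without pathwise state constraints. The infinite horizon criteria of \cite{PZ} are not covered. There are three contributions.

First, under the Slater condition, we give necessary and sufficient conditions for solvability in $C^1$ and in $C^{1,1}$ (Theorem \ref{t1}). A $C^1$ solution exists if and only if, for some Lagrange multiplier, all the minimizers of the Lagrangian have the same initial costate. It follows that every unconstrained problem has a $C^{1,1}$ dual solution for almost every initial state, whatever the structure of its optimal controls. A single bang-bang switch can already rule out $C^2$.

Second, we describe the effect of constraints. An optimal strategy may have to mix trajectories with different costates, and then no $C^1$ dual solution exists. As in \cite{PZ}, where a clock is added to the state to obtain a semicontinuous model, the remedy is an auxiliary model with a larger state space. With the remaining costs as additional coordinates, the dual program is solvable in $C^1$ almost everywhere. With the costates as additional coordinates, and one more derivative of the primitives, it is solvable in $C^{1,1}$ whenever the Slater condition holds (Theorem \ref{t2}). The maximum principle thereby becomes part of a smooth condition that is both necessary and sufficient. When randomization is forbidden, a $C^1$ verification function still exists for almost all feasible data (Theorem \ref{t3}).

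Third, for polynomial problems on boxes, a $C^{1,1}$ dual solution makes the Schm\"udgen-type version of the hierarchy of \cite{LHPT} converge at the rate $O(k^{-2})$ (Theorem \ref{t4}). No differentiability of the value function is required. For comparison, the rate $O(1/\log\log k)$ was obtained in \cite{KHJ} for a related hierarchy, and was improved in \cite{STL}.

Our construction replaces the value function by its largest semiconvex minorant. That such envelopes gain differentiability is known \cite{KK}, and was used in \cite{FZ} to prove Ilmanen's insertion lemma. The additional observation here is that the envelope remains an exact subsolution, for an arbitrary control system, if its semiconvexity constant grows exponentially in time.

Section \ref{s2} describes the model. Section \ref{s3} introduces the linear programs, constructs smooth subsolutions and derives the maximum principle from them. The solvability results are in Section \ref{s4} and the convergence rates in Section \ref{s5}. Section \ref{s6} concludes, and two technical lemmas are deferred to the appendix.

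\section{Problem Statement}\label{s2}

The control model consists of the following primitives.
\begin{itemize}
\item The state space is $\RR^n$ and the horizon is $T\in(0,\infty)$.
\item The action space $\bA$ is a compact metric space.
\item The velocity is $f:\RR\times\RR^n\times\bA\to\RR^n$.
\item For $j=0,1,\dots,J$, where $J\ge0$, the cost rate is $C_j:\RR\times\RR^n\times\bA\to\RR$ and the terminal cost is $g_j:\RR^n\to\RR$.
\end{itemize}
A mapping is called \emph{regular} if it is bounded and jointly continuous, together with its first and second derivatives in all the variables other than the action. The next condition is in force throughout.

\begin{condition}\label{c1}
The mappings $f$, $C_j$ and $g_j$ are regular.
\end{condition}
If the trajectories of interest stay in a bounded region, boundedness can be arranged by a cutoff outside it.

A \emph{control} is a measurable mapping $t\mapsto\alpha_t$ into the probability measures on $\bA$. We write $f(t,x,\alpha_t)$ for $\int f(t,x,a)\alpha_t(da)$, and similarly for other functions. If $\xi$ solves $\dot\xi=f(t,\xi,\alpha_t)$ with $\xi(0)=x$, put
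\[
\cV_j(x,\alpha):=\int_0^TC_j(t,\xi(t),\alpha_t)dt+g_j(\xi(T)).
\]
The \emph{costates} of this trajectory are the solutions to
\begin{equation}\label{adj}
\dot p_j=-\nabla_xC_j(t,\xi,\alpha_t)-D_xf(t,\xi,\alpha_t)^\top p_j,\qquad p_j(T)=\nabla g_j(\xi(T)).
\end{equation}
Thus $p_j(t)$ is the gradient, in the state at time $t$, of the $j$th cost incurred under $\alpha$ after time $t$. We use the following standard facts, see \cite{Warga}. The space $\cU$ of controls is compact and metrizable in its weak topology. The functions $\cV_j$ and $\nabla_x\cV_j$ are jointly continuous, and $\cV_j(\cdot,\alpha)$ is bounded in $C^2$ uniformly in $\alpha$.

\begin{definition}
A strategy is a probability measure $\pi$ on $\cU$. Its costs are $\cV_j(x,\pi):=\int\cV_j(x,\alpha)\pi(d\alpha)$.
\end{definition}

For an initial state $x_0$ and constraint constants $d\in\RR^J$, we consider the problem
\begin{equation}\label{prob}
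\mbox{Minimize }\ \cV_0(x_0,\pi)\quad\mbox{subject to}\quad\cV_j(x_0,\pi)\le d_j,\ j=1,\dots,J.
\end{equation}
Its value $v(x_0,d)$ is convex in $d$. By compactness, it is jointly lower semicontinuous and is attained when finite.

\begin{condition}[Slater]\label{c2}
Some strategy satisfies all the constraints in (\ref{prob}) strictly.
\end{condition}
This condition is void if $J=0$. For $\lambda\in\RR_+^J$, put $C^\lambda:=C_0+\sum_{j\ge1}\lambda_jC_j$, and define $g^\lambda$, $\cV^\lambda$ and $p^\lambda$ likewise. Let $W^\lambda(x):=\min_\alpha\cV^\lambda(x,\alpha)$. Always $W^\lambda(x_0)-\lambda\cdot d\le v(x_0,d)$, and we call $\lambda$ a \emph{multiplier} if equality holds. Under Condition \ref{c2}, a multiplier exists by convex duality. When $\lambda$ is fixed, we write
\[
\varepsilon(\alpha):=\cV^\lambda(x_0,\alpha)-W^\lambda(x_0),\qquad p(\alpha):=\nabla_x\cV^\lambda(x_0,\alpha).
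\]
We call $p(\alpha)$ the \emph{initial costate} of $\alpha$, and say that $\alpha$ is \emph{$\lambda$-optimal} if $\varepsilon(\alpha)=0$.

Below, $C^{1,1}$ means differentiable with a locally Lipschitz gradient, and $c$ denotes a positive constant that may change from line to line.

\section{The linear programs and the maximum principle}\label{s3}

\subsection{Auxiliary models and their linear programs}

\begin{definition}
A label of dimension $m\ge0$ is a pair of regular mappings $h(t,x,b,a)\in\RR^m$ and $\kappa(x)\in\RR^m$, where $b\in\RR^m$. The labelled trajectory of $\alpha$ from $x$ is $(\xi(\cdot),b(\cdot))$, where
\[
\dot b=h(t,\xi,b,\alpha_t),\qquad b(T)=\kappa(\xi(T)).
\]
Its initial label $b(0)$ is denoted by $b(x,\alpha)$, and $b(\alpha):=b(x_0,\alpha)$.
\end{definition}
Each control has exactly one labelled trajectory, so a label does not change the control problem. The mapping $b(x,\alpha)$ is continuous, and is bounded in $C^2$ as a function of $x$, uniformly in $\alpha$. Three labels will be used.
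\begin{itemize}
\item The \emph{empty label} has $m=0$, and gives the original model.
\item The \emph{cost label} has $h=-(C_1,\dots,C_J)$ and $\kappa=(g_1,\dots,g_J)$. Here $b(x,\alpha)=(\cV_j(x,\alpha))_{j=1}^J$.
\item The \emph{costate label} is $b=(p_0,\dots,p_J)$, with $h$ and $\kappa$ read from (\ref{adj}), and $h$ cut off outside a ball containing all the costates. It is a label provided that $D_xf$, $\nabla_xC_j$ and $\nabla g_j$ are regular.
\end{itemize}

Put $y=(x,b)$, $z=(t,y)$ and $F=(1,f,h)$. After multiplying by a function of $t$ that equals $1$ on $[-\frac12,T+\frac12]$, we assume that $f$, $h$ and $C_j$ vanish for $t\notin[-1,T+1]$.

The variables of the linear program are compactly supported measures: a finite measure $\mu$ on $[0,T]\times\RR^{n+m}\times\bA$, and probabilities $\mu_0$ on $\RR^m$ and $\mu_T$ on $\RR^n$. It reads
\begin{eqnarray}
\mbox{Minimize}&:&\int C_0\,d\mu+\int g_0\,d\mu_T\label{LP}\\
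\mbox{subject to}&:&\int\varphi(T,x,\kappa(x))\mu_T(dx)-\int\varphi(0,x_0,b)\mu_0(db)=\int D\varphi\cdot F\,d\mu\quad\forall\,\varphi\in C^1;\nonumber\\
&&\int C_j\,d\mu+\int g_j\,d\mu_T\le d_j,\quad j=1,\dots,J.\nonumber
\end{eqnarray}
The dual program is over $\lambda\in\RR^J_+$, $r\in\RR$ and $\varphi\in C^1([0,T]\times\RR^{n+m})$:
\begin{eqnarray}
\mbox{Maximize}&:&r-\lambda\cdot d\label{D}\\
\mbox{subject to}&:&C^\lambda(t,x,a)+D\varphi(z)\cdot F(z,a)\ge0\quad\forall\,z,a;\label{D1}\\
&&g^\lambda(x)-\varphi(T,x,\kappa(x))\ge0\quad\forall\,x;\label{D2}\\
&&\varphi(0,x_0,b)-r\ge0\quad\forall\,b.\label{D3}
\end{eqnarray}
For the empty label these are the usual programs. The occupation measures of a feasible strategy are feasible in (\ref{LP}). Together with integration of (\ref{D1})--(\ref{D3}), this gives
\begin{equation}\label{weak}
\mbox{value of (\ref{D})}\ \le\ \mbox{value of (\ref{LP})}\ \le\ v(x_0,d).
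\end{equation}

\subsection{Construction of smooth subsolutions}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(\rho)\ge2\rho$. The function $\Omega(\rho):=\int_0^\rho\omega$ satisfies
\[
\rho^2\le\Omega(\rho)\le\rho\,\omega(\rho)\le2\Omega(\rho),\qquad\Omega(\beta\rho)\le\beta^2\Omega(\rho)\quad\mbox{for }\beta\ge1.
\]
The main case is $\omega(\rho)=2\rho$, where $\Omega(\rho)=\rho^2$. Any function $e(\rho)\le c(\rho+\rho^2)$ that is $o(\rho)$ at zero is bounded above by $\Omega$ for some modulus: use a concave majorant of $e(\rho)/\rho$.

Given a modulus, let $\cS_R$ be the class of real functions $\psi$ on a Euclidean space such that
\[
\psi(\theta z+(1-\theta)z')\le\theta\psi(z)+(1-\theta)\psi(z')+R\,\theta(1-\theta)\,\Omega(|z-z'|)\qquad\forall\,z,z',\ \theta\in[0,1].
\]
These classes of semiconvex functions have the following properties.
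\begin{itemize}
\item[(S1)] $\cS_R$ is convex, and is stable under translations, addition of affine functions and finite-valued suprema.
\item[(S2)] $-\Omega(|\cdot|)\in\cS_6$.
\item[(S3)] A bounded $\psi\in\cS_R$ is Lipschitz. For each $z$ there is $q$, bounded uniformly in $z$, with $\psi(z')\ge\psi(z)+q\cdot(z'-z)-R\Omega(|z'-z|)$ for all $z'$. If also $-\psi\in\cS_R$, then $\psi\in C^1$ and $|D\psi(z)-D\psi(z')|\le6R\,\omega(|z-z'|)$.
\item[(S4)] Let $\psi\in\cS_R$ be $\Lambda$-Lipschitz. If $|D\Phi|\le\beta$ with $\beta\ge1$, $|D^2\Phi|\le\delta$ and $|D^2\gamma|\le\delta$, then $\psi\circ\Phi+\gamma\in\cS_{\beta^2R+(\Lambda+1)\delta}$.
\end{itemize}
Here (S1) is immediate, (S2) holds because the gradient of $\Omega(|\cdot|)$ has modulus of continuity $3\omega$, and (S4) follows from Taylor's formula. For the existence of $q$ in (S3), see \cite[Sec.~3.3]{CS}. Taking $|z'-z|=1$ bounds $q$, whence the Lipschitz property. If $\pm\psi\in\cS_R$, the first-order Taylor remainder is at most $R\Omega$ in absolute value. Comparing the expansions of $\psi(z+e)$ about $z$ and $z'$, with $|e|=|z-z'|$, gives the last bound in (S3).

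The next proposition is the main tool of the paper.

\begin{proposition}\label{key}
Let $F=(1,\bar F)$ and $C$ be regular functions of $z=(t,y)\in\RR^N$ and $a\in\bA$, with $\bar F$ and $C$ vanishing for $t\notin[-1,T+1]$. Fix a modulus $\omega$, and let $G$ be bounded with $-G\in\cS_L$ for some $L$. For $t\le T$, define
\begin{equation}\label{U}
U(t,y):=\min_\alpha\left\{\int_t^TC(s,Y(s),\alpha_s)ds+G(Y(T))\right\},\quad\mbox{where }\dot Y=\bar F(s,Y,\alpha_s),\ Y(t)=y.
\end{equation}
Then for each $K\ge1$ there is $\varphi\in C^1([-1,\infty)\times\RR^{N-1})$ with the following properties.
\begin{itemize}
\item[(a)] On each compact set, $|D\varphi(z)-D\varphi(z')|\le c\,\omega(|z-z'|)$.
\item[(b)] $C+D\varphi\cdot F\ge0$ everywhere, and $\varphi(T,\cdot)\le G$.
\item[(c)] $\varphi(0,y_1)\ge r$ for all $y_1$ and $r$ such that, for some $q$ with $|q|\le K$,
\begin{equation}\label{touch}
U(0,y)\ge r+q\cdot(y-y_1)-K\Omega(|y-y_1|)\qquad\forall\,y.
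\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Phi^a_\tau$ be the flow of $F(\cdot,a)$. By Lemma \ref{la1}, $U$ extends to a bounded $\Lambda$-Lipschitz function on $\RR^N$ such that $-U\in\cS_S$ for some $S$, and
\begin{equation}\label{sub}
U(z)\le\int_0^\tau C(\Phi^a_sz,a)ds+U(\Phi^a_\tau z)\qquad\forall\,z,\ a,\ \tau\ge0.
\end{equation}
For $R\ge1$, put
\[
E_R:=\sup\{\psi\in\cS_R:\ \psi\le U\}.
\]
Since $\cS_R$ contains the constants, $E_R$ is bounded. It belongs to $\cS_R$ and is nondecreasing in $R$.

\emph{Step 1: $E_R$ is smooth.} For $e\in\RR^N$ and $\theta\in[0,1]$, the functions
\[
E_R(\cdot+e)-\Lambda|e|\qquad\mbox{and}\qquad\theta E_R(\cdot+(1-\theta)e)+(1-\theta)E_R(\cdot-\theta e)-S\theta(1-\theta)\Omega(|e|)
\]
belong to $\cS_R$ and lie below $U$. Hence they lie below $E_R$. This means that $E_R$ is $\Lambda$-Lipschitz and $-E_R\in\cS_S$. By (S3), $E_R\in C^1$, and its gradient has modulus $6\max\{R,S\}\omega$.

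\emph{Step 2: transport along the flow.} For $a\in\bA$ and $\tau\in[0,1]$, let
\[
\psi(z):=E_R(\Phi^a_{-\tau}z)-\int_0^\tau C(\Phi^a_{-s}z,a)ds.
\]
Then $\psi\le U$ by (\ref{sub}). We have $|D\Phi^a_{-\tau}|\le e^{c\tau}$, and the second derivatives of $\Phi^a_{-\tau}$ and of the integral are bounded by $c\tau$. By (S4), $\psi\in\cS_{R'}$ with $R'=e^{2c\tau}R+(\Lambda+1)c\tau$. As $R\ge1$, we have $R'\le Re^{\sigma\tau}$ for a constant $\sigma>0$ independent of $R$, $a$ and $\tau$. Therefore $\psi\le E_{Re^{\sigma\tau}}$, that is,
\begin{equation}\label{sub2}
E_R(z)\le\int_0^\tau C(\Phi^a_sz,a)ds+E_{Re^{\sigma\tau}}(\Phi^a_\tau z).
\end{equation}

\emph{Step 3: averaging over $R$.} Let $R_0\ge1$ be the constant that Lemma \ref{la2} associates with $K$, and let $\eta$ be a smooth probability density supported in $(0,1)$. For $z=(t,y)$ with $t\ge-1$, define
\[
\varphi(z):=\int\eta(s)\,E_{R_0\exp(s+\sigma(t+1))}(z)\,ds=\int\eta(s-\sigma(t+1))\,E_{R_0e^s}(z)\,ds.
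\]
The second expression and Step 1 show that $\varphi\in C^1$ and that (a) holds. The flow $\Phi^a_\tau$ increases $t$ by $\tau$, so the first expression and (\ref{sub2}) give
\[
\varphi(z)\le\int_0^\tau C(\Phi^a_sz,a)ds+\varphi(\Phi^a_\tau z).
\]
Differentiation at $\tau=0$ yields the first inequality in (b). Finally, $E_{R_0}\le\varphi\le U$. The upper bound completes (b). By Lemma \ref{la2}, (\ref{touch}) implies $E_{R_0}(0,y_1)\ge r$, which proves (c).
\end{proof}

Given a label and a multiplier $\lambda$, we apply the proposition to $F=(1,f,h)$, $C=C^\lambda$ and
\begin{equation}\label{G}
G(x,b):=g^\lambda(x)+\frac{|b-\kappa(x)|^2}{1+|b-\kappa(x)|^2}.
\end{equation}
This $G$ is regular, and so is admissible for every modulus. Property (b) gives (\ref{D1}) and (\ref{D2}). Along a fixed $\xi$, two solutions to the label equation approach each other at most exponentially fast. Hence
\begin{equation}\label{Ulow}
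U(0,x,b)\ge\min_\alpha\left\{\cV^\lambda(x,\alpha)+c^{-1}\min\{1,|b-b(x,\alpha)|\}^2\right\}.
\end{equation}
We first recover the absence of a gap, cf.\ \cite{Vinter}.

\begin{corollary}\label{nogap}
Under Condition \ref{c2}, the three values in (\ref{weak}) coincide for every label.
\end{corollary}
\begin{proof}
Take a multiplier $\lambda$ and $\Omega(\rho)=\rho^2$. For any $y_1=(x_0,b_1)$, (\ref{Ulow}) and the Lipschitz property give
\[
U(0,y)\ge W^\lambda(x_0)-\Lambda|y-y_1|\ge W^\lambda(x_0)-\Lambda^2/(4K)-K|y-y_1|^2.
\]
Thus Proposition \ref{key} provides a feasible triple with $r=W^\lambda(x_0)-\Lambda^2/(4K)$. Let $K\to\infty$.
\end{proof}

\subsection{Dual solutions and the maximum principle}

\begin{proposition}\label{pmp}
Suppose Condition \ref{c2} holds and $(\lambda,r,\varphi)$ solves (\ref{D}). Then $\lambda$ is a multiplier, $r=W^\lambda(x_0)$, and the following assertions hold.
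\begin{itemize}
\item[(a)] A feasible strategy $\pi$ is optimal if and only if it is concentrated on $\lambda$-optimal controls and $\lambda_j(\cV_j(x_0,\pi)-d_j)=0$ for all $j\ge1$. A control is $\lambda$-optimal if and only if (\ref{D1})--(\ref{D3}) are equalities along its labelled trajectory from $x_0$, with (\ref{D1}) understood $\alpha_t(da)dt$-almost everywhere.
\item[(b)] Along the labelled trajectory of a $\lambda$-optimal control, $\nabla_x\varphi=p^\lambda(t)$ and $\nabla_b\varphi=0$. For almost every $t$, the measure $\alpha_t$ is concentrated on the minimizers of $a\mapsto C^\lambda(t,\xi(t),a)+p^\lambda(t)\cdot f(t,\xi(t),a)$.
\end{itemize}
\end{proposition}

\begin{proof}
For a control $\alpha$, put
\begin{equation}\label{u12}
u_1(b):=\varphi(0,x_0,b)-r,\qquad u_2(x):=\cV^\lambda(x,\alpha)-\varphi(0,x,b(x,\alpha)).
\end{equation}
The quantity $u_2(x)$ is the integral of the left side of (\ref{D1}) along the labelled trajectory from $x$, plus the left side of (\ref{D2}) at its end. So $u_1,u_2\ge0$, whence $r\le W^\lambda(x_0)$. By Corollary \ref{nogap}, $r-\lambda\cdot d=v(x_0,d)$. Thus $\lambda$ is a multiplier and $r=W^\lambda(x_0)$. Consequently,
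\begin{equation}\label{u12b}
\begin{aligned}
\varepsilon(\alpha)&=u_1(b(\alpha))+u_2(x_0),\\
p(\alpha)-\nabla_x\varphi(0,x_0,b(\alpha))&=\nabla u_2(x_0)+D_xb(x_0,\alpha)^\top\nabla u_1(b(\alpha)).
\end{aligned}
\end{equation}
Part (a) follows from the first identity and from
\[
\cV_0(x_0,\pi)-v(x_0,d)=\int\varepsilon\,d\pi+\sum_{j\ge1}\lambda_j(d_j-\cV_j(x_0,\pi)).
\]

Let $\alpha$ be $\lambda$-optimal and $y^*=(x_0,b(\alpha))$. Both $u_1$ and $u_2$ are at their minima, so $D_y\varphi(0,y^*)=(p(\alpha),0)$. Let $Y_t(y)$ be the solution to $\dot Y=(f,h)$ under $\alpha$ that starts from $y$ at time $0$. The function $y\mapsto\int_0^tC^\lambda ds+\varphi(t,Y_t(y))$ majorizes $\varphi(0,y)$, with equality at $y^*$. Hence its gradient at $y^*$ is also $(p(\alpha),0)$. The same gradient results if $\varphi(t,\cdot)$ is replaced by the cost incurred under $\alpha$ after time $t$, since the function then becomes $\cV^\lambda(x,\alpha)$. As $DY_t$ is invertible, $D_y\varphi(t,Y_t(y^*))=(p^\lambda(t),0)$. Substituting this into (\ref{D1}) and using (a) gives the minimum condition.
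\end{proof}

Part (b) is the maximum principle in normal form, written for minimization. Whenever the dual program is solvable, part (a) extends it to a necessary and sufficient condition.

\section{Solvability results}\label{s4}

\begin{theorem}\label{t1}
Suppose Conditions \ref{c1} and \ref{c2} are satisfied. Fix a label and a multiplier $\lambda$.
\begin{itemize}
\item[(a)] Program (\ref{D}) has a solution $(\lambda,r,\varphi)$ if and only if any two $\lambda$-optimal controls with the same initial label have the same initial costate.
\item[(b)] It has a solution $(\lambda,r,\varphi)$ with $\varphi\in C^{1,1}$ if and only if there are a Lipschitz mapping $P:\RR^m\to\RR^n$ and a constant $M$ such that
\begin{equation}\label{crit}
|p(\alpha)-P(b(\alpha))|^2\le M\varepsilon(\alpha)\qquad\forall\,\alpha\in\cU.
\end{equation}
\end{itemize}
In both cases, $\varphi$ can be chosen to be defined, and to satisfy (\ref{D1}), for all $t\ge-1$.
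\end{theorem}

For the empty label, $P$ is a constant vector, and the condition in (a) says that all the $\lambda$-optimal controls share one initial costate. In particular, it holds if the $\lambda$-optimal control is unique.

\medskip
\begin{proof}
\emph{Necessity.} In (a), this follows from Proposition \ref{pmp}(b) at $t=0$. For (b), we use an elementary inequality. Suppose $u\ge0$ on the unit ball about $w$, its gradient is $L$-Lipschitz there, and $u(w)\le L$. Then
\begin{equation}\label{gl}
|\nabla u(w)|^2\le c\,u(w),
\end{equation}
with $c$ depending only on $L$. Indeed, $\rho|\nabla u(w)|\le u(w)+L\rho^2/2$ for $\rho\le1$, and one takes $\rho=\sqrt{u(w)/L}$ if $u(w)>0$. Apply (\ref{gl}) to the functions (\ref{u12}). The constants are uniform in $\alpha$ because the initial labels are bounded. By (\ref{u12b}), we obtain (\ref{crit}) with any Lipschitz $P$ that equals $\nabla_x\varphi(0,x_0,\cdot)$ on a ball containing the initial labels.

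\emph{Sufficiency.} In case (a), the set $\{(b(\alpha),p(\alpha)):\varepsilon(\alpha)=0\}$ is a compact graph. It is therefore the graph of a continuous mapping, which we extend to a compactly supported continuous $P:\RR^m\to\RR^n$. In case (b), we may assume that $P$ is bounded. In both cases there are bounded nondecreasing functions $\omega_0,\omega_1$, tending to zero at zero, with
\[
|p(\alpha)-P(b(\alpha))|\le\omega_0(\varepsilon(\alpha)),\qquad|P(b)-P(b')|\le\omega_1(\min\{1,|b-b'|\}).
\]
In case (a), the first bound comes from the compactness of $\cU$. In case (b), we can take $\omega_0(s)\le c\sqrt s$ and $\omega_1(s)\le cs$.

Let $U$ correspond to (\ref{G}). Take any $y_1=(x_0,b_1)$ and $y=(x,b)$, and let $\alpha$ attain the minimum in (\ref{Ulow}). Put
\[
\rho=|y-y_1|,\qquad\varepsilon=\varepsilon(\alpha),\qquad\delta=\min\{1,|b-b(x,\alpha)|\}.
\]
Then $\min\{1,|b(\alpha)-b_1|\}\le\delta+c\rho$. Taylor's formula for $\cV^\lambda(\cdot,\alpha)$ at $x_0$ gives
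\begin{equation}\label{est}
U(0,y)-W^\lambda(x_0)-P(b_1)\cdot(x-x_0)\ \ge\ \varepsilon+c^{-1}\delta^2-\rho\,[\omega_0(\varepsilon)+\omega_1(\delta+c\rho)]-c\rho^2.
\end{equation}
In case (b), the right side is at least $-c\rho^2$ by Young's inequality, and we take $\omega(\rho)=2\rho$. In case (a), the bracket is bounded, so the right side is at least $-c\rho^2$ unless $\varepsilon+\delta^2\le c\rho$. Hence it is always at least
\[
-\rho\,[\omega_0(c\rho)+\omega_1(c\sqrt\rho+c\rho)]-c\rho^2\ \ge\ -\Omega(\rho)
\]
for a suitable modulus, which does not depend on $b_1$.

Thus (\ref{touch}) holds at every $y_1=(x_0,b_1)$, with $r=W^\lambda(x_0)$, $q=(P(b_1),0)$ and a single constant $K$. The function $\varphi$ from Proposition \ref{key} satisfies (\ref{D1})--(\ref{D3}), and $r-\lambda\cdot d=v(x_0,d)$. In case (b), it belongs to $C^{1,1}$.
\end{proof}

We now show that these criteria hold almost everywhere, or everywhere, with no assumption on the optimal controls. We use the following theorem of Larman \cite{Larman}, in the form obtained by Caravenna and Daneri \cite{CD}: \emph{if $u:\RR^J\to\RR$ is convex, then almost every $d$ lies in the relative interior of the set $\{d':u(d')=u(d)+\nabla u(d)\cdot(d'-d)\}$.} This property of $d$ is local. The theorem therefore also applies in the interior of the domain of an extended-valued convex function.

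\begin{theorem}\label{t2}
Suppose Condition \ref{c1} is satisfied.
\begin{itemize}
\item[(a)] Let $J=0$. For the empty label and almost every $x_0$, program (\ref{D}) has a solution with $\varphi\in C^{1,1}$.
\item[(b)] For the cost label and almost every $(x_0,d)$ satisfying Condition \ref{c2}, program (\ref{D}) has a solution with $\varphi\in C^1$.
\item[(c)] Let $D_xf$, $\nabla_xC_j$ and $\nabla g_j$ be regular. For the costate label and every $(x_0,d)$ satisfying Condition \ref{c2}, program (\ref{D}) has a solution with $\varphi\in C^{1,1}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The function $W=\min_\alpha\cV_0(\cdot,\alpha)$ is bounded, and $W-c|\cdot|^2$ is concave. By Alexandrov's theorem, $W$ has a second-order expansion at almost every $x_0$. At such a point, for some $K$ and all $x$ and $\alpha$,
\[
\cV_0(x,\alpha)-W(x_0)-\nabla W(x_0)\cdot(x-x_0)+K|x-x_0|^2\ge0.
\]
At $x_0$, the left side has value $\varepsilon(\alpha)$ and gradient $p(\alpha)-\nabla W(x_0)$. So (\ref{gl}) gives (\ref{crit}).

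(b) The pairs $(x,d)$ satisfying Condition \ref{c2} form an open set, on which the multipliers are locally bounded. There $v(x,d)=\max_{\lambda\ge0}\{W^\lambda(x)-\lambda\cdot d\}$ is locally Lipschitz, and hence differentiable almost everywhere. At a point of differentiability $(x_0,d)$, the only multiplier is $\lambda=-\nabla_dv(x_0,d)$. Consider the convex set
\[
\Gamma:=\{d':\ v(x_0,d')+\lambda\cdot d'=W^\lambda(x_0)\}.
\]
The point $d$ is outside the relative interior of $\Gamma$ exactly when some $d'\in\Gamma$ satisfies $d+(d-d')/i\notin\Gamma$ for all $i=1,2,\dots$. The set of such pairs $(x_0,d)$ is a projection of a Borel set, so it is Lebesgue measurable. By the quoted theorem and Fubini's theorem, it is null. Fix a point of differentiability outside it.

Let $\alpha$ be $\lambda$-optimal. Then
\[
v(x_0,b(\alpha))\le\cV_0(x_0,\alpha)=W^\lambda(x_0)-\lambda\cdot b(\alpha)\le v(x_0,b(\alpha)),
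\]
so $b(\alpha)\in\Gamma$. Choose $d'\in\Gamma$ and $\theta\in(0,1)$ with $d=\theta b(\alpha)+(1-\theta)d'$, and a strategy $\pi'$ that is optimal for $(x_0,d')$. These choices depend on $\alpha$ only through $b(\alpha)$. Write $b(x,\pi')=\int b(x,\cdot)\,d\pi'$ and $s=d'-b(x_0,\pi')\ge0$. The strategy $\theta\delta_\alpha+(1-\theta)\pi'$ shows that
\[
v\big(x,\ \theta b(x,\alpha)+(1-\theta)(b(x,\pi')+s)\big)\le\theta\cV_0(x,\alpha)+(1-\theta)\cV_0(x,\pi')\qquad\forall\,x.
\]
At $x=x_0$, both sides equal $v(x_0,d)$. Their gradients at $x_0$ therefore agree, which means
\[
\nabla_xv(x_0,d)=\theta\,p(\alpha)+(1-\theta)\nabla_x\cV^\lambda(x_0,\pi').
\]
Thus $b(\alpha)$ determines $p(\alpha)$, and Theorem \ref{t1}(a) applies.

(c) For any multiplier, (\ref{crit}) holds with $M=0$ and $P(p_0,\dots,p_J)=p_0+\sum_{j\ge1}\lambda_jp_j$.
\end{proof}

Next we forbid the mixing of controls, and consider the classical problem with the value
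\[
u(x,d):=\inf\{\cV_0(x,\alpha):\ \alpha\in\cU,\ \cV_j(x,\alpha)\le d_j,\ j=1,\dots,J\}.
\]
It includes the terminal constraints $g_j(\xi(T))\le d_j$. The function $u$ can be nonconvex in $d$ and discontinuous. We use the theorem of Chabrillac and Crouzeix \cite{CC}: \emph{a real function on a Euclidean space that is nondecreasing in each coordinate is Fr\'echet differentiable almost everywhere.}

\begin{theorem}\label{t3}
Suppose Condition \ref{c1} is satisfied and $J\ge1$. Let $F=(1,f,-C_1,\dots,-C_J)$ and $\kappa=(g_1,\dots,g_J)$. For almost every $(x_0,d)$ with $u(x_0,d)<\infty$, there is $\varphi\in C^1([0,T]\times\RR^{n+J})$ such that
\[
C_0+D\varphi\cdot F\ge0,\qquad\varphi(T,x,b)\le g_0(x)\ \mbox{ whenever }b\ge\kappa(x),\qquad\varphi(0,x_0,d)=u(x_0,d).
\]
\end{theorem}

\begin{proof}
Integration along a feasible trajectory with $b(0)=d$ shows that the first two properties imply $\varphi(0,x_0,d)\le u(x_0,d)$. We need to attain this bound.

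Let $\bar u=\min\{u,1+\sup\cV_0\}$, and let $\Lambda$ be a Lipschitz constant of all the functions $\cV_j(\cdot,\alpha)$. If $d'_j\ge d_j+\Lambda|x'-x|$ for all $j$, then $\bar u(x',d')\le\bar u(x,d)+\Lambda|x'-x|$. Hence $d_1-\bar u(x,d)$ is nondecreasing along a convex cone with nonempty interior. Choosing a basis inside this cone, we see that $\bar u$ is differentiable almost everywhere.

Let $y_1=(x_0,d)$ be a point of differentiability with $u(y_1)<\infty$, and write $D\bar u(y_1)=q=(q_x,-\lambda)$. As $\bar u$ is bounded, there is a modulus such that
\begin{equation}\label{ubar}
\bar u(y)\ge u(y_1)+q\cdot(y-y_1)-\Omega(|y-y_1|)\qquad\forall\,y.
\end{equation}
For a large constant $M$, put
\[
\Psi(e):=\min\Big\{M,\ \min_{s\in\RR^J_+}\big[\lambda\cdot(e+s)+4\Omega(|e+s|)\big]\Big\},\qquad G(x,b):=g_0(x)+\Psi(\kappa(x)-b).
\]
Then $G$ is bounded, and $-G\in\cS_L$ for some $L$ by (S1)--(S4). Taking $s=-e$ shows that $G(x,b)\le g_0(x)$ if $b\ge\kappa(x)$. With $C=C_0$ and the cost label $b(x,\alpha)$, the function (\ref{U}) satisfies
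\[
U(0,x,b)=\min_\alpha\{\cV_0(x,\alpha)+\Psi(b(x,\alpha)-b)\}.
\]
We claim that, for every $y=(x,b)$,
\[
U(0,y)\ge u(y_1)+q\cdot(y-y_1)-4\Omega(|y-y_1|).
\]
Let $\alpha$ be the minimizer. The right side is bounded above in $y$, so for large $M$ the claim holds if $\Psi$ takes the value $M$. Otherwise $\Psi$ equals $\lambda\cdot e'+4\Omega(|e'|)$ for some $e'\ge b(x,\alpha)-b$. Then $\cV_0(x,\alpha)\ge\bar u(x,b+e')$, and the claim follows from (\ref{ubar}) and $\Omega(\rho+\rho')\le4\Omega(\rho)+4\Omega(\rho')$. Now Proposition \ref{key} provides $\varphi$.
\end{proof}

Two examples show the limits of these results. In both, the primitives are cut off outside a large bounded region.

\begin{example}[$C^{1,1}$ cannot be replaced by $C^2$]\rm
Let $n=1$, $J=0$, $T=2$, $\bA=[-1,1]$, $f=a$, $C_0=(t-1)a$ and $g_0=0$. From every $x_0$, the optimal action is $1$ before time $1$ and $-1$ afterwards, and the costate is zero. Suppose that, for some label, (\ref{D}) has a solution $\varphi\in C^2$. Let $s_\pm$ be the left side of (\ref{D1}) at $a=\pm1$. These are nonnegative $C^1$ functions that vanish at the switching point, so their gradients vanish there. But $s_+-s_-=2(t-1)$ along the optimal trajectory, by Proposition \ref{pmp}(b). This is a contradiction.
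\end{example}

\begin{example}[A label is needed under constraints]\rm
Let $n=J=T=1$, $\bA=[-1,1]$, $f=a$, $C_0=C_1=0$, $g_0=-x^2$ and $g_1=x$. Take $0<x_0<1$ and $|d-x_0|<1$. Then Condition \ref{c2} holds, and
\[
W^\lambda(x_0)-\lambda d=\min_\pm\{-(x_0\pm1)^2+\lambda(x_0\pm1-d)\}.
\]
The only multiplier is $\lambda=2x_0$. Both constant controls $\pm1$ are $\lambda$-optimal, and their costates are $\mp2$. By Theorem \ref{t1}(a), the dual program with the empty label has no solution on this open set of pairs $(x_0,d)$.
\end{example}

\section{Convergence of the polynomial dual programs}\label{s5}

For a box $B=\prod_i[l_i,u_i]$, let $\cP_k(B)$ be the cone of polynomials
\[
\sum_I\sigma_I(w)\prod_{i\in I}(w_i-l_i)(u_i-w_i),
\]
where $I$ runs over the sets of coordinates, each $\sigma_I$ is a sum of squares (SOS), and each summand has degree at most $k$. It is a convex cone in a finite-dimensional space, so it contains the integrals of its elements with respect to positive measures.

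\begin{condition}\label{c3}
The space $\bA$ is a box. There is a box $Q=Q_x\times Q_b$ that contains all the labelled trajectories from $x_0$ and satisfies $\kappa(Q_x)\subseteq Q_b$. For $z$ in a neighbourhood of $[0,T]\times Q$, the mappings $f$, $h$, $\kappa$, $C_j$ and $g_j$ coincide with polynomials in all their variables.
\end{condition}

Let $v_k$ be the supremum of $r-\lambda\cdot d$ over $\lambda\ge0$, $r$ and polynomials $\varphi$ of degree at most $k$, such that the left sides of (\ref{D1}), (\ref{D2}) and (\ref{D3}) belong to $\cP_k([0,T]\times Q\times\bA)$, $\cP_k(Q_x)$ and $\cP_k(Q_b)$, respectively. This is a semidefinite program of the type introduced in \cite{LHPT}, with the products of the box constraints included. Integration along labelled trajectories gives $v_k\le v(x_0,d)$.

We use the theorem of Laurent and Slot \cite{LS}: \emph{if $s$ is a nonnegative polynomial on a box $B$, then $s+ck^{-2}\max_Bs\in\cP_k(B)$ for all $k\ge k_0$, where $c$ and $k_0$ depend only on $B$ and the degree of $s$.} For polynomials whose degree grows with $k$, we need the following complement.

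\begin{lemma}\label{vp}
Let $B\subset\RR^\ell$ be a box, and let $s$ be a polynomial of degree at most $k$ with $|s|\le\delta$ on $B$. Then $s+3^\ell\delta\in\cP_{2\ell k}(B)$.
\end{lemma}
\begin{proof}
We may assume $B=[-1,1]^\ell$. In one variable, let $\Sigma_k$ be the Fej\'er operator, which multiplies the Chebyshev polynomial of degree $i$ by $(1-i/k)^+$. It preserves constants, and its kernel is a nonnegative polynomial on $[-1,1]^2$. By the Markov--Luk\'acs theorem, the sections of this kernel belong to $\cP_k([-1,1])$. Moreover, $2\Sigma_{2k}-\Sigma_k$ is the identity on polynomials of degree at most $k$.

Taking the tensor product, we obtain $s=\sum_\nu c_\nu\Sigma^\nu s$ with $\sum_\nu|c_\nu|=3^\ell$. Each $\Sigma^\nu$ preserves constants and maps nonnegative functions into $\cP_{2\ell k}(B)$. Thus $s+3^\ell\delta=\sum_\nu|c_\nu|\,\Sigma^\nu(\delta+{\rm sgn}(c_\nu)s)$ belongs to that cone.
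\end{proof}

\begin{theorem}\label{t4}
Suppose Conditions \ref{c1}, \ref{c2} and \ref{c3} are satisfied. Then $v(x_0,d)-v_k=O(k^{-1})$. If (\ref{D}) has a solution with $\varphi\in C^{1,1}$, then $v(x_0,d)-v_k=O(k^{-2})$. In particular, the latter rate holds in the situations of Theorem \ref{t2}(a) and (c). The constants may depend on $(x_0,d)$.
\end{theorem}

\begin{proof}
For the first assertion, put $e=1$, take a multiplier $\lambda$ and $r=W^\lambda(x_0)$, and let $\varphi$ be the Lipschitz extension, from Lemma \ref{la1}, of the function $U$ corresponding to (\ref{G}). It satisfies (\ref{D2}) and (\ref{D3}), and (\ref{sub}) gives (\ref{D1}) at its points of differentiability. For the second assertion, put $e=2$ and take the $C^{1,1}$ solution constructed in Theorem \ref{t1}. In both cases, $s:=C^\lambda+D\varphi\cdot F$ is nonnegative almost everywhere in a neighbourhood of $B:=[0,T]\times Q$.

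Let $\chi\ge0$ be a smooth function that equals $1$ near $B$ and has compact support in a small neighbourhood of $B$. Let $D$ exceed the diameter of this support. For odd $k$, with the Chebyshev polynomial $\mathsf{T}_k$, define the Jackson-type kernel
\[
q_k(z):=c_k\prod_i\big(\mathsf{T}_k(z_i/D)/z_i\big)^4,
\]
normalized to have integral $1$ over $[-D,D]^N$, where $N=1+n+m$. It is the square of a polynomial of degree $O(k)$, and is even. Since $|\mathsf{T}_k(\sin\theta)|=|\sin k\theta|$, its second moment over this cube is $O(k^{-2})$. So is its mass outside any fixed neighbourhood of zero. Put
\[
S_ku(z):=\int\chi(w)u(w)q_k(z-w)\,dw.
\]
This is a polynomial of degree $O(k)$, and is a sum of squares if $u\ge0$. On $B$, we have $S_ku-u=O(k^{-1})$ for Lipschitz $u$, and $S_ku-u=O(k^{-2})$ for $u\in C^{1,1}$. Moreover, on $B$,
\begin{align*}
DS_k\varphi-S_kD\varphi&=\int\varphi(w)D\chi(w)q_k(z-w)\,dw=O(k^{-2}),\\
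S_k(D\varphi)\cdot F-S_k(D\varphi\cdot F)&=\int\chi(w)D\varphi(w)\cdot[F(z,a)-F(w,a)]\,q_k(z-w)\,dw=O(k^{-e}).
\end{align*}
For $e=2$, the last estimate uses $D\varphi(w)=D\varphi(z)+O(|z-w|)$ and the evenness of $q_k$. Hence $C^\lambda+DS_k\varphi\cdot F=S_ks+O(k^{-e})$ on $B\times\bA$.

The functions $s(w,\cdot)$ are uniformly bounded nonnegative polynomials of bounded degree on $\bA$. By the quoted theorem, $S_k(s+ck^{-2})\in\cP_{ck}(B\times\bA)$ for large $k$. Thus, with $S_k\varphi$ in place of $\varphi$, the left side of (\ref{D1}) differs from an element of $\cP_{ck}$ by a polynomial of degree $O(k)$ and size $O(k^{-e})$ on its box. The same holds for (\ref{D2}) and (\ref{D3}): compare them with the sums of squares obtained by smoothing their original nonnegative left sides in the same way, in $x$ and in $b$.

By Lemma \ref{vp}, all three polynomials belong to the respective cones $\cP_{ck}$ after the addition of a constant $\delta_k=O(k^{-e})$. Therefore the triple
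\[
\big(\lambda,\ \ r-(T+2)\delta_k,\ \ S_k\varphi+\delta_k(t-T-1)\big)
\]
is feasible at degree $ck$, and its value is $v(x_0,d)-(T+2)\delta_k$. Since $v_k$ is nondecreasing in $k$, the theorem follows.
\end{proof}

\section{Conclusion}\label{s6}

For finite horizon problems with smooth primitives and the Slater condition, the dual program has a smooth solution exactly when the initial label determines the initial costate on the minimizers of a Lagrangian. Without constraints, this holds for almost every initial state in the original model. With constraints, it can be secured by extending the state space. This describes the link between the linear programming approach and the maximum principle asked about in \cite{PZ}, for this class of problems.

Infinite horizons and pathwise state constraints remain open, since the value function need not be semiconcave there. We also do not know whether $C^1$ can be improved to $C^{1,1}$ in Theorem \ref{t2}(b), or whether the exponents in Theorem \ref{t4} are optimal.

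\appendix
\section{The value function near the ends of the time interval}

We keep the notation and assumptions of Proposition \ref{key}. For a point $z_1$ and a vector $q$, put
\[
H(z_1,q):=\min_{a\in\bA}\{C(z_1,a)+q\cdot\bar F(z_1,a)\}.
\]
Consider a trajectory of duration $\tau\le\rho$ from $y'$ to $y''$, one of whose ends, viewed in time and space, is within distance $\rho$ of $z_1$. It stays within distance $c\rho$ of $z_1$. As $C$ and $\bar F$ are Lipschitz, for bounded $q$ we have
\begin{equation}\label{short}
\int C\,ds+q\cdot(y''-y')-\tau H(z_1,q)\ \
\begin{cases}\ge-c\rho^2&\mbox{for every control},\\ \le c\rho^2&\mbox{for a constant action attaining }H(z_1,q).\end{cases}
\end{equation}

\begin{lemma}\label{la1}
The function $U$ has a bounded Lipschitz extension to $\RR^N$ that satisfies (\ref{sub}) and $-U\in\cS_S$ for some $S$.
\end{lemma}

\begin{proof}
We represent $U$ as the value of a stopping problem. By (S3), there are uniformly bounded vectors $q_w$ with
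\[
G(y)\le G(w)+q_w\cdot(y-w)+L\Omega(|y-w|)\qquad\forall\,y,w.
\]
Let $H_w=H((T,w),q_w)$. For a large constant $M$, define
\[
G_w(t,y):=G(w)+q_w\cdot(y-w)-(t-T)H_w+M\Omega(|(t-T,y-w)|),\qquad\hat G:=\min\{M,\inf_wG_w\}.
\]
Then $\hat G$ is bounded, $-\hat G\in\cS_{6M}$, and $\hat G(T,\cdot)\le G$. Let $Z$ be the trajectory of $F$ from $z$ under $\alpha$, and put
\[
\hat U(z):=\inf_{\tau\ge0,\ \alpha}\left\{\int_0^\tau C(Z(s),\alpha_s)ds+\hat G(Z(\tau))\right\}.
\]
Concatenation of controls gives (\ref{sub}) for $\hat U$. The functions $\bar F$ and $C$ vanish outside a time interval of length $T+2$. So $\hat U$ is bounded, and the first and second derivatives in $z$ of $Z(\tau)$ and of the integral are bounded uniformly in $(\tau,\alpha)$. By (S1), (S3) and (S4), $-\hat U\in\cS_S$ for some $S$, and $\hat U$ is Lipschitz.

It remains to show that $\hat U=U$ for $t\le T$. Stopping at time $T$ gives $\hat U\le U$. For the opposite inequality, consider a trajectory stopped at $(t',y')$. If $M$ is large, its cost with the final payment $M$ exceeds $\sup U$. Consider instead the final payment $G_w(t',y')$, and put $\rho=|(t'-T,y'-w)|$. The constants $c$ below do not depend on $M$.

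If $t'\ge T$, let $y_T$ be the position at time $T$. Then $|y_T-w|\le c\rho$, and by (\ref{short}), for large $M$,
\[
\int_T^{t'}C\,ds+G_w(t',y')\ge G(w)+q_w\cdot(y_T-w)-c\rho^2+M\Omega(\rho)\ge G(y_T).
\]
If $t'<T$, continue up to time $T$ with an action attaining $H_w$, arriving at $y_T$. By (\ref{short}), for large $M$,
\[
\int_{t'}^TC\,ds+G(y_T)\le G(w)+q_w\cdot(y'-w)+(T-t')H_w+c\rho^2+L\Omega(c\rho)\le G_w(t',y').
\]
In both cases, the stopped trajectory costs at least as much as a trajectory admitted in (\ref{U}). Hence $\hat U\ge U$.
\end{proof}

\begin{lemma}\label{la2}
For each $K\ge1$ there is $R_0\ge1$ with the following property. If (\ref{touch}) holds with $|q|\le K$, then some $\psi\in\cS_{R_0}$ satisfies $\psi\le U$ on $\RR^N$ and $\psi(0,y_1)=r$.
\end{lemma}

\begin{proof}
Let $z_1=(0,y_1)$, $z=(t,y)$, $\rho=|z-z_1|$ and $H_1=H(z_1,q)$. If $t\ge0$, move backwards from $z$ to a point $(0,y')$ with a constant action attaining $H_1$. By (\ref{sub}),
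\[
U(z)\ge U(0,y')-\int_0^tC\,ds.
\]
If $t<0$, follow an optimal control from $z$ to a point $(0,y')$. Then
\[
U(z)=\int_t^0C\,ds+U(0,y').
\]
In both cases $|y'-y_1|\le c\rho$, and (\ref{touch}) and (\ref{short}) give
\[
U(z)\ge r+q\cdot(y-y_1)-tH_1-c\,\Omega(|z-z_1|),
\]
where $c\ge1$ depends only on $K$, $F$ and $C$. By (S1) and (S2), the right side is the required function, with $R_0=6c$.
\end{proof}

\end{document}
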